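# Near-Minimum Communication Energy for Distributed Optimization in a Fully Connected Gaussian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n\ge2$ nodes that minimize a strongly convex function with Lipschitz gradient over $[0,1]^n$. Each node can evaluate one partial derivative, and broadcasts to all the others through independent Gaussian noise of variance $\sigma^2$. Razavi showed that energy $\mathcal O(\log^2 1/\epsilon)$ suffices for mean squared error $\epsilon$. Known interactive coding lowers this to $\mathcal O(\log 1/\epsilon)$, with a constant that grows with the condition number.

For each $\eta>0$ we construct a scheme that gives every node the whole minimizer with mean squared error $\epsilon$, for every function in the class. For almost every linear perturbation of any such function, its expected total energy is at most
$$\Big(n+\frac{2}{n-1}+\eta+o(1)\Big)\sigma^2\log\frac1\epsilon,$$
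whatever the condition number. Conversely, any scheme that gives every node the whole minimizer needs energy $n\sigma^2\log(1/\epsilon)-\mathcal O(1)$ on average over a box of linear perturbations. If accuracy is required only with probability tending to one, the optimal average constant is exactly $n$.

## 1 Introduction and Problem Statement

Sensor networks often estimate unknown quantities by minimizing a cost function of which each sensor knows only a part. The sensors run on batteries, and radio transmission accounts for much of their consumption. It is therefore natural to measure a distributed algorithm by the energy it radiates before reaching a prescribed accuracy.

Information theory suggests a benchmark. Specifying a number to within $\sqrt\epsilon$ takes about $\frac12\log(1/\epsilon)$ nats, and a Gaussian channel requires energy at least $2\sigma^2$ per nat. Merely announcing the $n$ coordinates of the solution thus costs about $n\sigma^2\log(1/\epsilon)$.

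An optimization algorithm appears to face three further costs. The solution must be found by an iteration whose speed depends on the condition number. The iteration produces short, interdependent messages, which cannot be collected into long codewords. Finally, the mean square criterion requires gross errors to have probability $\mathcal O(\epsilon)$. We show that, for almost every instance in a fully connected network, these costs together add at most $2/(n-1)$ to the constant $n$.

### 1.1 Related work

The model is that of Razavi's thesis [1]. The thesis proves an $\Omega(1/\epsilon)$ energy bound for a class of linear analog schemes. Its Theorem 2, which we improve, gives a digital scheme with energy $\mathcal O(\log^2 1/\epsilon)$. Section 5.2 of the thesis observes that interactive coding should give $\mathcal O(\log1/\epsilon)$. This does follow from the quantized gradient method of Tsitsiklis and Luo [2] and the coding theorem of Rajagopalan and Schulman [3]. We regard that order as known and use the combination as a backup procedure. Its constant contains the condition number and an unspecified coding overhead. Alon et al. [4] improve the dependence of the coding overhead on the size of a highly connected network.

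For noiseless links, Lin, Kostina and Hassibi [5] obtain sharp relations between bit rate and convergence rate for one worker and a server. Compressed Newton methods [6, 7] have local convergence rates independent of the condition number, under smoothness assumptions on the Hessian. Our local computation is in the same spirit, but needs second-order differentiability at one point only.

Several ingredients of our communication scheme are classical. Recursive checking and rewinding goes back to Schulman [8], and signals that depend on the whole history are the principle of his tree codes [9]. A final confirmation phase appears in Yamamoto and Itoh [10]. Kim, Lapidoth and Weissman [11] use rare, high-energy retransmissions when feedback is noisy. We treat the constraints by a variant of Robinson's normal map [12]. Our lower bound is the standard comparison of capacity with distortion, as in [13, 14].

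The contribution here is the nearly matching upper bound. Its main step, Lemma 4, shows that the data signals themselves supply much of the reliability that the mean square criterion demands.

### 1.2 Problem statement

Logarithms are natural. For $M\ge1$ and $L>0$, let $\mathcal F_{M,L}$ consist of the continuously differentiable functions on $[0,1]^n$ that satisfy
$$L\|x-x'\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le ML\|x-x'\|^2. \tag{1.1}$$
Write $x^*$ for the minimizer of $f$ over the cube. The linear perturbations $f_b(x)=f(x)+b^Tx$ belong to the same class.

Node $S_\ell$ can evaluate $\partial f/\partial x_\ell$ at any point. When it transmits $y_\ell(t)\in\mathbb R$, every other node $S_j$ receives
$$r_{j,\ell}(t)=y_\ell(t)+w_{\ell,j}(t).$$
The noises are independent centered Gaussians with variances $\sigma_{\ell,j}^2>0$. There is no other feedback. Put $\sigma_\ell=\max_j\sigma_{\ell,j}$.

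A *scheme* runs for a fixed finite number of channel uses and may depend on $n,M,L,\epsilon$ and the variances. Each node acts measurably on its own evaluations, its past receptions and an optional independent random seed, which may be shared. The communication energy is
$$E_\ell(f)=\mathbb E\sum_t y_\ell(t)^2,\qquad E_{com}(f)=\sum_\ell E_\ell(f).$$

As in [1], node $S_j$ holds an estimate $x^j$ of the whole vector. We call a scheme *$\epsilon$-accurate* for $f$ if the final estimates satisfy
$$\sum_{j=1}^n\mathbb E\|x^j-x^*\|^2\le\epsilon. \tag{1.2}$$
This implies the criterion of [1], which asks only that $(x^1_1,\dots,x^n_n)$ have mean squared error at most $\epsilon$.

### 1.3 Summary of main contributions

Theorem 1 gives a scheme that is $\epsilon$-accurate on all of $\mathcal F_{M,L}$ and always spends $\mathcal O(\log1/\epsilon)$ energy. On *regular* functions, node $S_\ell$ asymptotically spends at most
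$$\Big(1+\frac2{n(n-1)}+\eta\Big)\sigma_\ell^2\log\frac1\epsilon$$
in expectation. A function is regular if its minimizer is interior and its gradient is differentiable there. Moreover, almost every linear perturbation of every member of the class is regular.

Theorem 2 is a lower bound for all schemes, analog or digital, that satisfy (1.2). For equal variances, the two theorems locate the optimal constant within a factor $1+2/(n(n-1))$. This holds on average over linear perturbations, and in the worst case over quadratics with minimizer in $[1/4,3/4]^n$. For ten nodes the factor is less than $1.023$.

### 1.4 Organization of the paper

Section 2 presents and analyzes the scheme. Section 3 proves the lower bound and compares the two bounds. Section 4 states what remains open. Three of the lemmas are proved in the appendices.

## 2 Digital Framework

### 2.1 Introduction

The scheme has two integer parameters: an alphabet size $K\ge K_0:=\lceil32nM\rceil$ and a number of rounds $N$. Put $m=\log K$. We fix $K$ and let $N\to\infty$. Unless stated otherwise, asymptotic notation and the phrase "for large $N$" may depend on $n,M,K$, but not on $f$.

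A *transcript* is a finite sequence of entries from $\{1,\dots,K\}^n$. The $\ell$-th symbol of each entry belongs to $S_\ell$. The local computation in Section 2.1.2 specifies:

- the symbol $s_\ell(h)$ that $S_\ell$ contributes after a transcript $h$;
- which transcripts of length $N$ node $S_\ell$ *approves*;
- an estimate $\hat x(h)\in[0,1]^n$ for each transcript of length $N$;
- a backup procedure.

The *true transcript* is obtained by following the rules $s_\ell$ for $N$ noiseless rounds.

#### 2.1.1 Digital communication scheme

**Pulses.** A *label* is a transcript of length at most $2N$, such a transcript paired with a symbol, or a special alarm label. There are $H=e^{\mathcal O(N)}$ labels. Assign to them unit vectors $\phi_\lambda\in\mathbb R^W$, where $W=\lceil4N^2\log H\rceil$, with pairwise inner products at most $1/N$ in absolute value. Such vectors exist: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $H(H-1)e^{-W/(2N^2)}<1$.

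To send a *pulse of type $(\alpha,\gamma)$* with label $\lambda$, node $S_\ell$ transmits
$$\sigma_\ell\big(\sqrt{2\alpha}+\sqrt{2\gamma}+1\big)\phi_\lambda .$$
A receiver *detects* a label $\lambda'$ if the inner product of its received vector with $\phi_{\lambda'}$ exceeds $\sigma_\ell(\sqrt{2\alpha}+1)$.

All amplitudes below are $\mathcal O(\sqrt N)\sigma_\ell$. For large $N$, a pulse therefore contributes at most $\sigma_\ell$ to the test of any other label. The Gaussian tail bound gives two properties.

- **(D1)** The transmitted label is missed with probability at most $e^{-\gamma}$.
- **(D2)** A label $\lambda'$ that was not transmitted is detected only if the noise vector satisfies $\langle w,\phi_{\lambda'}\rangle>\sigma_\ell\sqrt{2\alpha}$. This event has probability at most $e^{-\alpha}$.

**Data phase.** Each node $S_\ell$ keeps a transcript $h^\ell$, initially empty. Define procedures $P_k$ recursively.

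- **$P_0$, called a step.** Each $S_\ell$ sends a pulse of type $(m+\sqrt m,\sqrt m)$ with label $(h^\ell,s_\ell(h^\ell))$. On each incoming link, $S_j$ tests the $K$ labels $(h^j,s)$. If it detects exactly one on every link, it appends the entry formed by the detected symbols and $s_j(h^j)$. Otherwise it leaves $h^j$ unchanged.
- **$P_k$, for $k\ge1$.** Each node saves its transcript, and the nodes run $P_{k-1}$ twice. Each $S_\ell$ then sends a *check*: a pulse of type $(\sqrt m+2k,\sqrt m+2k)$ with label $h^\ell$. Node $S_j$ keeps its current transcript if it detects the label $h^j$ on every link. Otherwise it restores the saved transcript.

Choose $D=2^{k_*}\in[\sqrt N,2\sqrt N)$. The data phase consists of $\lceil(1+1/m)N/D\rceil$ calls of $P_{k_*}$, called *epochs*. For large $N$, its number of steps $T$ satisfies
$$(1+1/m)N\le T\le(1+1/m)N+D\le2N. \tag{2.1}$$
Two invariants hold for every noise realization.

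- **(I1)** In $h^\ell$, the $\ell$-th symbol of each entry equals $s_\ell$ applied to the preceding entries.
- **(I2)** Entries present at the start of an epoch are never erased. Hence all but the last $D$ entries of any transcript that a node holds survive the data phase.

**Confirmation.** Each node with at least $N$ entries cuts its transcript to the first $N$. It sends the result as the label of a pulse of type $(\nu,\log N)$, where
$$\nu=\frac{2Nm}{n(n-1)}. \tag{2.2}$$
Node $S_j$ is *satisfied* if $h^j$ has length $N$, it approves $h^j$, and it detects the label $h^j$ on every link.

**Alarm.** Each unsatisfied node sends the alarm label in a pulse of type $(2Nm,2Nm)$. A node that is unsatisfied or detects an alarm runs the backup. Every other node $S_j$ outputs $\hat x(h^j)$ and stays silent.

#### 2.1.2 Local computation scheme

Let $\Pi$ and $\Pi'$ be the projections onto $[0,1]^n$ and $[-1,2]^n$. For $z\in\mathbb R^n$ define
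$$\Phi_0(z)=\Pi z-\frac{\nabla f(\Pi z)}{ML},\qquad \Phi(z)=\Pi'\Phi_0(z),\qquad G(z)=z-\Phi(z).$$
Node $S_\ell$ can evaluate the coordinate $G_\ell$.

**Lemma 1.** *For $f\in\mathcal F_{M,L}$, the map $\Phi$ is a contraction with factor $1-1/M$, and its fixed point $z^*$ satisfies $\Pi z^*=x^*$. In particular,*
$$\|z-z'\|/M\le\|G(z)-G(z')\|\le2\|z-z'\|. \tag{2.3}$$
*Call $f$ regular if $G$ is differentiable at $z^*$. Then:*

*(a) $f$ is regular if $x^*$ is interior and $\nabla f$ is differentiable at $x^*$.*

*(b) For every $f\in\mathcal F_{M,L}$, the function $f_b$ is regular for Lebesgue-almost every $b$.*

The proof is in Appendix A.

Divide $[-R,R]$ into $K$ equal cells, and let $Q_R$ round each coordinate to the nearest midpoint. Its error is at most $R/K$ in each coordinate that lies in the range. In each round, the symbol of $S_\ell$ names the midpoint in the $\ell$-th coordinate of the quantized vector. There are three stages.

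**Gradient stage.** Put $N_0=\lceil\sqrt N\rceil$, $z_0=0$ and $\rho_t=2\sqrt n\,(1-\frac1{2M})^t$. For $0\le t<N_0$, let
$$z_{t+1}=z_t-Q_{2\rho_t}(G(z_t)). \tag{2.4}$$
Without noise, $\|z_t-z^*\|\le\rho_t$. This follows by induction, since the next error is at most $(1-1/M)\rho_t+2\sqrt n\rho_t/K\le\rho_{t+1}$. Write $\bar z=z_{N_0}$ and $\rho=\rho_{N_0}$.

**Jacobian stage.** The next $n$ rounds communicate the columns
$$\hat Je_i=Q_2\Big(\frac{G(\bar z+\rho e_i)-G(\bar z)}{\rho}\Big),\qquad i=1,\dots,n.$$
Let $B=\hat J^{-1}$ if this inverse exists and has norm at most $2M$. Otherwise let $B=I$.

**Newton stage.** Put $N_1=N_0+n$, $z_{N_1}=\bar z$, $\beta=16nM/K\le\frac12$ and $R_t=\rho\beta^{t-N_1}$. For $N_1\le t<N$, let
$$z_{t+1}=z_t-B\,Q_{2R_t}(G(z_t)). \tag{2.5}$$

For an arbitrary transcript $h$, define $z_t(h)$ by the same recursions, replacing each quantized vector by the midpoints named in $h$. Then $z_t(h)$ depends only on the first $t$ entries. The symbol $s_\ell(h)$ is computed from these iterates as above, and equals $1$ once $h$ has $N$ or more entries. Set $\hat x(h)=\Pi z_N(h)$. Node $S_\ell$ approves $h$ if
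$$|G_\ell(z_t(h))|\le2R_t\qquad\text{for all }N_1\le t\le N. \tag{2.6}$$

**Backup.** We use the following theorem of Rajagopalan and Schulman [3].

> Fix a network and a crossover probability below $1/2$. There are $c_1,c_2>0$ such that, for large $\tau$, every deterministic protocol of $\tau$ rounds, with one bit per directed link per round, can be simulated over independent binary symmetric channels in at most $c_1\tau$ rounds. The failure probability is at most $e^{-c_2\tau}$ on every input.

We obtain such channels by letting $S_\ell$ send $\pm\sigma_{\ell,j}$ in a time slot reserved for $S_j$. The backup simulates (2.4) from the beginning, with $K_0$ cells in place of $K$, until $\rho_t\le K^{-N}$. We pad the protocol so that the failure probability is at most $K^{-2N}$. Each node outputs the projection of its last iterate onto the cube.

Node $S_\ell$ spends at most $C_0Nm\sigma_\ell^2$ in the backup, where $C_0$ depends only on $n$ and $M$. If all nodes take part and the simulation succeeds, every output is within $K^{-N}$ of $x^*$.

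### 2.2 Convergence and communication energy

The first lemma concerns the local computation. Its second part says that a late disagreement between transcripts causes only a small error.

**Lemma 2.** *(a) If $f$ is regular, all nodes approve the true transcript once $N$ exceeds a threshold depending on $f$. One threshold serves all quadratics in $\mathcal F_{M,L}$ with $x^*\in[1/4,3/4]^n$.*

*(b) Let $f\in\mathcal F_{M,L}$ be arbitrary. Suppose that each $S_\ell$ approves $h^\ell$, and that $h^1,\dots,h^n$ share their first $t$ entries, where $0\le t\le N$. Then, for every $j$,*
$$\|\hat x(h^j)-x^*\|\le20nM\beta^{t-N_1}.$$

The second lemma says that the data phase usually succeeds.

**Lemma 3.** *Let $\delta=2n^2e^{-\sqrt m}$ and let $N$ be large. With probability at least $1-9m\delta$, every node finishes the data phase with the true transcript as its first $N$ entries. In this phase $S_\ell$ always spends at most $T(2m+\mathcal O(m^{3/4}))\sigma_\ell^2$, with an absolute implied constant.*

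These lemmas are proved in Appendices B and C.

A detected failure costs only energy, whereas an undetected one contributes to the mean squared error. Let $\mathcal A_t$ be the event that all nodes are satisfied and the longest prefix common to all their transcripts has length exactly $t$.

Two mechanisms make $\mathcal A_t$ unlikely. Nodes that share a transcript must all have detected the same spurious symbols from the nodes that left it. Nodes with different transcripts must have detected spurious confirmations from one another.

**Lemma 4.** *Uniformly in $f\in\mathcal F_{M,L}$ and $0\le t\le N$,*
$$\mathbb P(\mathcal A_t)\le e^{o(N)}\,4^{nN}K^{-2(N-t)}.$$

**Proof:** Assume $t<N$, since the other case is trivial. Let $t_{j\ell}$ be the length of the longest common prefix of the final transcripts $h^j$ and $h^\ell$. There are at most $(N+1)^{n^2}$ possible matrices $(t_{j\ell})$. Fix one that is compatible with $\mathcal A_t$.

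The matrix divides the nodes into $c\ge2$ groups with equal transcripts. Define
$$d_j=\sum_\ell(N-t_{j\ell}).$$
This number is constant on each group. It is at least $N-t$, because for every $j$ some $\ell$ has $t_{j\ell}=t$. Let $\mathcal R$ contain one node from each group.

*Counting the possibilities.* If $i\le t_{j\ell}$, then (I1) determines the $\ell$-th symbol of entry $i$ of $h^j$ from the preceding entries $h^j_{<i}$. Thus $h^j$ has at most $d_j$ free symbols, and there are at most $K^{\sum_{j\in\mathcal R}d_j}$ possible tuples of transcripts.

For each node, also record the steps at which its $N$ surviving entries were appended. These form an increasing sequence in $\{1,\dots,T\}$. For all nodes together there are at most $2^{nT}\le4^{nN}$ choices.

*Probability of one possibility.* Fix the transcripts and these steps. Let $t_{j\ell}+D+1<i\le N$. Node $S_\ell$ never held the transcript $h^j_{<i}$, since otherwise (I2) would give $t_{j\ell}\ge i-1-D$. Yet when $S_j$ appended entry $i$, it detected a label with first component $h^j_{<i}$ on the link from $S_\ell$.

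By (D2), a specified noise vector then had a large component in a specified direction, an event of probability at most $e^{-m}=1/K$. There are at least $\sum_jd_j-n^2(D+1)$ such events.

Let $q$ be the number of ordered pairs of nodes in different groups. Each such pair forces a further noise event during confirmation, of probability at most $e^{-\nu}$. All the events listed concern distinct noise vectors and fixed directions, so they are independent.

*The union bound.* Since $\sum_{j\notin\mathcal R}d_j\ge(n-c)(N-t)$, the fixed matrix contributes at most
$$4^{nN}K^{n^2(D+1)}K^{-\Delta},\qquad \Delta=(n-c)(N-t)+\frac{2Nq}{n(n-1)}.$$
In each of the following cases, $\Delta\ge2(N-t)$.

- If $c\le n-2$, the first term suffices.
- If $c=n$, then $q=n(n-1)$, and the second term equals $2N$.
- If $c=n-1$, then $n\ge3$ and $q=n(n-1)-2\ge n(n-1)/2$. Hence $\Delta\ge(N-t)+N$.

Finally, $(N+1)^{n^2}K^{n^2(D+1)}=e^{o(N)}$, because $D<2\sqrt N$. ∎

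**Theorem 1.** *Consider the fully connected Gaussian network of Section 1.2, and fix $\eta>0$. For all sufficiently small $\epsilon$ there is a deterministic scheme, with $\mathcal O(\log^41/\epsilon)$ channel uses, that has the following properties.*

*(a) It is $\epsilon$-accurate for every $f\in\mathcal F_{M,L}$. For every such $f$ and every noise realization, $S_\ell$ spends at most $C\sigma_\ell^2\log(1/\epsilon)$, where $C=C(n,M,\eta)$.*

*(b) For every regular $f$ and every $\ell$,*
$$\limsup_{\epsilon\to0}\frac{E_\ell(f)}{\sigma_\ell^2\log(1/\epsilon)}\le1+\frac{2}{n(n-1)}+\eta. \tag{2.7}$$
*This bound holds uniformly over the quadratics in $\mathcal F_{M,L}$ with $x^*\in[1/4,3/4]^n$.*

**Proof:** We bound the error first, and then the energy.

All outputs lie in the cube, so each squared error is at most $n$. Except with probability $n^2K^{-2N}$, all alarm tests give the right answer. In that case, either all nodes run the backup, or all are satisfied and output $\hat x(h^j)$. Lemma 2(b) gives
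$$\mathbb E\|x^j-x^*\|^2\le(n^3+n+1)K^{-2N}+\sum_{t=0}^N\mathbb P(\mathcal A_t)(20nM)^2\beta^{2(t-N_1)}.$$
Since $N_1=o(N)$, we have $\beta^{2(t-N_1)}\le e^{o(N)}(16nM)^{2N}K^{-2t}$. By Lemma 4, each summand is therefore at most
$$e^{o(N)}4^{nN}(16nM)^{2N}K^{-2N}.$$
Put $a=1+\log\big(4^n(16nM)^2\big)$, which does not depend on $K$. For large $N$ and every $f\in\mathcal F_{M,L}$,
$$\sum_j\mathbb E\|x^j-x^*\|^2\le e^{-(2m-a)N}. \tag{2.8}$$

Take $K$ large enough that $2m>a$, and set
$$N=\Big\lceil\frac{\log(1/\epsilon)}{2m-a}\Big\rceil.$$
The scheme is then $\epsilon$-accurate. Every phase costs $S_\ell$ at most $\mathcal O(N)\sigma_\ell^2$. Each node sends $\mathcal O(N)$ pulses of length $W=\mathcal O(N^3)$, and the backup takes $\mathcal O(N)$ channel uses. This proves (a) and the bound on the number of channel uses.

Now let $f$ be regular, and let $N$ exceed the threshold in Lemma 2(a). By that lemma, Lemma 3, (D1) and (D2), the probability that any node sends an alarm or runs the backup is at most
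$$9m\delta+n^2/N+n^2K^{-2N}.$$
The alarm and the backup together cost at most $(25+C_0)Nm\sigma_\ell^2$. Confirmation costs at most $(2\nu+o(N))\sigma_\ell^2$. By (2.1), (2.2) and Lemma 3, the left side of (2.7) is at most
$$\frac{(1+\frac1m)\big(2m+\mathcal O(m^{3/4})\big)+\frac{4m}{n(n-1)}+9(25+C_0)m^2\delta}{2m-a}. \tag{2.9}$$
As $K\to\infty$, this tends to $1+2/(n(n-1))$. A choice of $K$ depending only on $n,M,\eta$ therefore gives (2.7).

The function $f$ entered only through the threshold in Lemma 2(a), which proves the uniformity. ∎

## 3 Energy-distortion Trade-off

### 3.1 Analytical lower bound on communication energy

Fix $f\in\mathcal F_{M,L}$, and let $x_0$ be the center of $[0,1]^n$. Let $\mathcal B$ be the axis-parallel cube with center $-\nabla f(x_0)$ and side $L/(2\sqrt n)$. Write $\bar E_\ell$ for the average of $E_\ell(f_b)$ over $b\in\mathcal B$, and put $\bar E_{com}=\sum_\ell\bar E_\ell$.

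**Theorem 2.** *Any scheme that is $\epsilon$-accurate for all $f_b$ with $b\in\mathcal B$, even one designed for this $f$, satisfies*
$$\sum_{\ell\ne j}\frac{\bar E_\ell}{\sigma_{\ell,j}^2}\ge(n-1)\log\frac1{8\pi e\,nM^2\epsilon}\qquad\text{for every }j. \tag{3.1}$$

**Proof:** Let $b$ be uniform on $\mathcal B$, and let $x^*$ minimize $f_b$. By (1.1) and the optimality condition,
$$L\|x_0-x^*\|^2\le\langle\nabla f_b(x_0),x_0-x^*\rangle\le\tfrac L4\|x_0-x^*\|.$$
Hence $x^*\in[1/4,3/4]^n$ and $b=-\nabla f(x^*)$. The gradient is $ML$-Lipschitz (Appendix A), so $-\nabla f(\Pi x^j)$ estimates $b$ with mean squared error at most $M^2L^2\epsilon$.

This estimate is a function of $b_j$, the seed $U$ and the receptions $Y_j$ of $S_j$. Write $b_{-j}$ for the remaining coordinates of $b$. The Gaussian law maximizes differential entropy $\mathsf h$ for a given second moment, so
$$I(b_{-j};Y_j\mid b_j,U)\ge(n-1)\Big(\log\frac L{2\sqrt n}-\frac12\log(2\pi eM^2L^2\epsilon)\Big). \tag{3.2}$$

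The noise at time $t$ is independent of $b$, the seed, the past and the current transmissions. The chain rule therefore gives
$$I(b_{-j};Y_j\mid b_j,U)\le\sum_t\sum_{\ell\ne j}\big[\mathsf h(r_{j,\ell}(t))-\mathsf h(w_{\ell,j}(t))\big]\le\sum_{\ell\ne j}\frac{\bar E_\ell}{2\sigma_{\ell,j}^2}. \tag{3.3}$$
The last step uses the same maximum entropy property and $\log(1+u)\le u$. Combining (3.2) and (3.3) proves (3.1). ∎

**Remark.** Under the weaker criterion of [1], this argument gives less. Suppose $M>1$, and take $f=\frac12x^TAx$ with $A=L(I+\frac{M-1}n\mathbf 1\mathbf 1^T)$. All off-diagonal entries of $A^{-1}$ are nonzero, so $x_j^*$ has a bounded conditional density given $b_j$. Estimating $x_j^*$ alone then makes the left side of (3.3) at least $\frac12\log(1/\epsilon)-\mathcal O(1)$. For equal variances $\sigma^2$, summing over $j$ gives
$$\bar E_{com}\ge\frac n{n-1}\sigma^2\log\frac1\epsilon-\mathcal O(1).$$
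The logarithmic order is thus necessary under either criterion, and the two lower bounds have the same constant when $n=2$.

### 3.2 Approaching the minimum energy bound

In this subsection all noise variances equal $\sigma^2$.

**Corollary 1.** *Among schemes that are $\epsilon$-accurate on $\mathcal F_{M,L}$, let $E^*(\epsilon)$ be the infimum of either of the following:*

*(i) the average energy $\bar E_{com}$, for an arbitrary fixed $f\in\mathcal F_{M,L}$;*

*(ii) the supremum of $E_{com}$ over the quadratics in $\mathcal F_{M,L}$ with $x^*\in[1/4,3/4]^n$.*

*Then*
$$n\le\liminf_{\epsilon\to0}\frac{E^*(\epsilon)}{\sigma^2\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{E^*(\epsilon)}{\sigma^2\log(1/\epsilon)}\le n+\frac2{n-1}.$$

**Proof:** For the lower bound, sum (3.1) over $j$, taking $f$ quadratic in case (ii).

For the upper bound in case (i), Lemma 1(b) shows that (2.7) holds for almost every $f_b$. Theorem 1(a) bounds the ratios uniformly, so the reverse Fatou lemma applies. In case (ii), use the uniformity in Theorem 1(b). In both cases, sum over $\ell$ and let $\eta\to0$. ∎

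The remaining gap disappears when rare errors are not weighted by their size.

**Corollary 2.** *Consider families of schemes for which $\mathbb P(\max_j\|x^j-x^*\|^2>\epsilon)\to0$ as $\epsilon\to0$, uniformly on $\mathcal F_{M,L}$. For every fixed $f\in\mathcal F_{M,L}$, the infimum over these families of*
$$\limsup_{\epsilon\to0}\frac{\bar E_{com}}{\sigma^2\log(1/\epsilon)}$$
*equals $n$.*

**Proof:** Use the scheme of Theorem 1 with $\nu=\log N$ in place of (2.2). By (D2), the probability that all nodes are satisfied while two transcripts differ is at most $1/N$. If all are satisfied and the transcripts agree, Lemma 2(b) with $t=N$ gives squared error at most $\epsilon$ for small $\epsilon$. The alarm and backup estimates are unchanged, so the failure probability tends to zero uniformly. The term $4m/(n(n-1))$ drops out of (2.9). Averaging as in Corollary 1 gives the upper bound $n$.

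Conversely, let $\theta\to0$ be the failure probability for uniform $b\in\mathcal B$. On success, $S_j$ locates each coordinate of $b$ in an interval of length $2ML\sqrt\epsilon$. Conditioning on the failure indicator gives
$$\mathsf h(b_{-j}\mid Y_j,b_j,U)\le\log2+(n-1)\Big[(1-\theta)\log(2ML\sqrt\epsilon)+\theta\log\frac L{2\sqrt n}\Big].$$
The information in (3.3) is therefore at least $\frac12(1-\theta)(n-1)\log(1/\epsilon)-\mathcal O(1)$. Summing over $j$ completes the proof. ∎

## 4 Conclusion and Future Work

### 4.1 Conclusion

In a fully connected Gaussian network with equal variances, finding a minimizer and delivering it to every node costs little more than announcing it. On average over linear perturbations, the optimal constant in front of $\sigma^2\log(1/\epsilon)$ lies between $n$ and $n+2/(n-1)$. Neither bound depends on the condition number.

### 4.2 Directions for future work

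We have not determined the exact mean square constant for fixed $n$. For $n\ge3$, the lower bound $n$ uses the requirement that every node estimate the whole minimizer. When each node needs only its own coordinate, Theorem 1 still applies, but we prove only the lower bound $n/(n-1)$.

The results are asymptotic. The accuracy at which (2.7) takes effect depends on $n,M,\eta$ and on the behavior of $f$ near its minimizer. The worst-case constant over all of $\mathcal F_{M,L}$, and the corresponding constants for multihop networks, are not settled here.

## Appendix A: Proof of Lemma 1

Mollify $f$ on a smaller concentric cube. By (1.1), the Hessians of the mollified function have eigenvalues in $[L,ML]$. Passing to the limit, and using continuity at the boundary, shows that $\nabla f$ is $ML$-Lipschitz and that $x-\nabla f(x)/(ML)$ is $(1-1/M)$-Lipschitz.

Projections are nonexpansive, so $\Phi_0$ and $\Phi$ are contractions with factor $1-1/M$, and (2.3) follows. Since $\Pi\Pi'=\Pi$, the point $x=\Pi z^*$ satisfies $x=\Pi(x-\nabla f(x)/(ML))$. This is the optimality condition, so $x=x^*$.

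(a) If $x^*$ is interior, then $z^*=x^*$, and $G=\nabla f/(ML)$ near this point.

(b) Let $\mathcal N$ be the set of points at which $\Phi_0$ is not differentiable, or which have a coordinate equal to $-1$ or $2$. By Rademacher's theorem, a Lipschitz map is differentiable almost everywhere, so $\mathcal N$ is null. Its image under the Lipschitz map $u\mapsto ML(\Phi_0(u)-u)$ is also null.

Take $b$ outside this image. The fixed point $u$ of $\Phi_0-b/(ML)$ then lies outside $\mathcal N$. The contraction associated with $f_b$ is
$$\Phi^b(z)=\Pi'\big(\Phi_0(z)-b/(ML)\big).$$
Its fixed point is $z^*=\Pi'u$, because $\Pi\Pi'u=\Pi u$.

For $\|v\|_\infty<1$, we have $\Pi(z^*+v)=\Pi(u+v)$. Indeed, in any coordinate where $z^*$ and $u$ differ, both arguments exceed $1$ or both are negative. Hence
$$\Phi^b(z^*+v)=\Pi'\big(\Phi_0(u+v)-b/(ML)\big).$$
Both $\Phi_0$ and $\Pi'$ are differentiable at $u$. The right side is therefore differentiable at $v=0$, and $f_b$ is regular. ∎

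## Appendix B: Proof of Lemma 2

(a) Let $J$ be the derivative of $G$ at $z^*$. By (2.3), $\|Jv\|\ge\|v\|/M$ for all $v$. Since $\rho\to0$ as $N\to\infty$, eventually
$$\|G(z)-J(z-z^*)\|\le\|z-z^*\|/K\qquad\text{whenever }\|z-z^*\|\le2\rho. \tag{B.1}$$
For a quadratic with $x^*\in[1/4,3/4]^n$, the map $G$ is affine within distance $1/4$ of $z^*=x^*$. In that case (B.1) holds as soon as $\rho\le1/8$.

Consider the true transcript. By (B.1), the $i$-th difference quotient is within $3/K$ of $Je_i$. Its coordinates lie in $[-2,2]$ by (2.3), so quantization changes each by at most $2/K$. Thus
$$\|\hat J-J\|\le5n/K\le1/(2M),$$
and $B=\hat J^{-1}$.

We have $\|z_{N_1}-z^*\|\le R_{N_1}$. If $\|z_t-z^*\|\le R_t$, then $\|G(z_t)\|\le2R_t$, and
$$\|z_{t+1}-z^*\|=\big\|B\big[\hat J(z_t-z^*)-Q_{2R_t}(G(z_t))\big]\big\|\le2M\,\frac{5n+1+2\sqrt n}{K}\,R_t\le\beta R_t.$$
By induction, (2.6) holds for every node.

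(b) If $t<N_1$, the asserted bound exceeds the diameter of the cube. Suppose $t\ge N_1$. All the transcripts give the same $z_t$, and the $n$ approvals give $\|G(z_t)\|\le2\sqrt nR_t$. By (2.3),
$$\|z_t-z^*\|\le2\sqrt nMR_t.$$
Whatever the later entries are, the increment from $z_s$ to $z_{s+1}$ has norm at most $4\sqrt nMR_s$. Since $\beta\le\frac12$, these increments sum to at most $8\sqrt nMR_t$. Using $\rho\le2\sqrt n$, we obtain
$$\|\hat x(h^j)-x^*\|\le10\sqrt nMR_t\le20nM\beta^{t-N_1}.\qquad∎$$

## Appendix C: Proof of Lemma 3

Say that the nodes *agree* if their transcripts are equal. Put $\delta_k=\delta e^{-2k}$.

**Agreement.** Suppose a step starts in agreement. By (D1) and (D2), all nodes append the same entry except with probability at most
$$n^2\big(e^{-\sqrt m}+Ke^{-m-\sqrt m}\big)=\delta_0.$$

For $k\ge1$, conditionally on the past, all tests in the final check of $P_k$ are correct except with probability at most $\delta_k$. Suppose they are correct. If the nodes agree before the check, all keep their transcripts. If they do not, each node differs from some other node, so all restore their saved transcripts. Hence a call of $P_k$ that starts in agreement ends in agreement except with probability at most $\delta_k$.

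**Progress.** Consider a call of $P_k$ that starts in agreement. If it ends in agreement, define its *loss* as $2^k$ minus the number of entries gained. Otherwise define the loss as $2^k$. Let $2^k\lambda_k$ be the largest expected loss over common starting transcripts. Then $\lambda_0\le\delta_0$.

Except with probability at most $2\delta_{k-1}+\delta_k$, both subcalls of $P_k$ end in agreement and the final check is correct. In that case its loss is the sum of their losses. Therefore
$$\lambda_k\le\lambda_{k-1}+2\delta_{k-1}+\delta_k,\qquad\text{and so}\qquad\lambda_k\le3\sum_{i\ge0}\delta_i\le4\delta.$$

There are at most $2N/D$ epochs, and $\delta_{k_*}\le\delta/D^2$. The probability that some epoch ends in disagreement is thus at most $2N\delta/D^3\le\delta$.

The total loss of the epochs that start in agreement has expectation at most $4\delta T\le8\delta N$. By Markov's inequality, it exceeds $N/m$ with probability at most $8m\delta$. Outside these two events, the nodes finish with a common transcript of length at least $T-N/m\ge N$. By (I1) and induction on the entries, it begins with the true transcript. The total exceptional probability is at most $9m\delta$.

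**Energy.** In units of $\sigma_\ell^2$, a step costs
$$\Big(\sqrt{2m+2\sqrt m}+\sqrt{2\sqrt m}+1\Big)^2=2m+\mathcal O(m^{3/4}).$$
There are $T2^{-k}$ checks of level $k$, each costing at most $12\sqrt m+24k+3$. Summing over $k\ge1$, the checks cost at most $T(12\sqrt m+51)$. This proves the energy bound. ∎
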